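# How Much Can Reweighting Improve AND/OR Importance Sampling?

Claude

*Autonomous unpublished manuscript*

## Abstract

AND/OR importance sampling splices independent samples into many virtual samples and weights these by arc frequencies. We study how much a different weighting can save. The proposal is fixed and factorizes along the AND/OR graph. Competing coefficients must be nonnegative with mean one, but may be tailored to the model at any computational cost. We prove that on every model with $n$ variables, the AND/OR sample mean with $O(nN\min\{nN,3^{n/3}\})$ samples matches the mean absolute relative error of any such weighting with $N$ samples, up to any fixed additive tolerance. Two families of examples show that the exponent 2 and the factor $3^{n/3}$ are each attained, up to factors polynomial in $n$. Finally, no estimator that reads the model only on sampled arcs, even a biased or nonlinear one, has such a guarantee with $\mathrm{poly}(n)N^{\beta}$ samples for $\beta<2$.

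## 1 Introduction

The probability of evidence in a belief network is a sum over exponentially many assignments, and importance sampling estimates it from a few of them. Gogate and Dechter [2008] observed that samples stored on an AND/OR graph represent many more assignments than were drawn, since two samples that agree on a context can exchange the parts below it. Their AND/OR sample mean averages over these *virtual samples*. It is unbiased, and its variance is at most that of the conventional mean.

Their construction makes two choices: which assignments to use, and what coefficient to give each. This paper examines the second choice. We compare the AND/OR sample mean, model by model, with the best nonnegative mean-one coefficients on the same virtual samples. Suppose that the best coefficients need $N$ samples. At fixed accuracy, and with a small additive tolerance in the error, we obtain three results.

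1. The AND/OR sample mean never needs more than $\mathrm{poly}(n)\cdot N\cdot\min\{N,3^{n/3}\}$ samples (Theorem 4.1). So reweighting saves at most a square root, up to polynomial factors. On a fixed graph it saves at most a constant factor, whatever the domain sizes.
2. Each of the two limits is reached on some models, by explicit coefficients that depend only on the samples and the proposal (Theorem 3.4).
3. No estimator that learns the model from the sampled arcs can guarantee a smaller exponent of $N$ while keeping a polynomial dependence on $n$ (Theorem 5.1).

The source of the gap is a birthday effect. Frequency weights benefit from splicing once a *typical* sample shares its context with another. Other weights can concentrate on the first few collisions, which occur quadratically earlier.

Section 2 fixes notation, and Section 3 defines reweightings and gives the examples. Section 4 proves the general bound. Section 5 treats arbitrary estimators, and Section 6 discusses related work.

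## 2 Preliminaries

### 2.1 AND/OR search spaces

Let $X_1,\dots,X_n$ be variables with finite domains, arranged in a pseudo tree $\mathcal T$ and numbered so that ancestors come first. Each $i$ has a *context* $S_i$, and we put $C_i=S_i\cup\{i\}$. We use only two properties: $S_i$ consists of proper ancestors of $i$, and $S_i\subseteq C_j$ when $j$ is the parent of $i$. This covers both the context-minimal AND/OR graph and the AND/OR tree [Dechter and Mateescu, 2007].

An assignment $x$ *visits* the OR nodes $s_i(x)=(i,x_{S_i})$ and *contains* the arcs $e_i(x)=(i,x_{C_i})$. An arc determines the OR node that it leaves and the OR nodes directly below it.

**Definition 2.1 (Model and proposal).** A model and a proposal are given by

$$f(x)=\prod_{i=1}^n f_i(x_{C_i}),\qquad Q(x)=\prod_{i=1}^n q_i(x_i\mid x_{S_i}).\tag{1}$$

Here $f_i\ge0$, and $f$ vanishes outside the support $\Omega$ of $Q$. The quantity of interest is $Z=\sum_x f(x)>0$, and the posterior is $P=f/Z$.

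We write $Q(s)$ for the probability of visiting the OR node $s$, and $q(e)$ for the conditional probability on the arc $e$. For a set $U$ of arcs, $q(U)=\prod_{e\in U}q(e)$.

### 2.2 The AND/OR sample mean

Samples are always drawn independently from $Q$. Let $\#(s)$ and $\#(e)$ count the samples that visit $s$ and contain $e$, and let $\#$ denote the vector of all these frequencies.

**Definition 2.2 (Virtual samples and sample mean).** An assignment is a *virtual sample* if each of its arcs has been sampled. With the convention $0/0=0$, the *AND/OR sample mean* of $M$ samples is

$$\widehat Z_M=\sum_{x\in\Omega}\frac{f(x)}{Q(x)}\,\widehat Q(x),\qquad \widehat Q(x)=\prod_{i=1}^n\frac{\#(e_i(x))}{\#(s_i(x))}.\tag{2}$$

Equation 2 is the recursion of Gogate and Dechter written out as a sum. We measure the error of an estimator $T$ by

$$\operatorname{err}(T)=\tfrac12\,\mathbb E\,|T/Z-1|.$$

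If $T$ is unbiased, then $\operatorname{err}(T)=\mathbb E(1-T/Z)_+\le\frac12\sqrt{\operatorname{Var}(T/Z)}$.

We will need the following instance of the classical completeness argument of Lehmann and Scheffé.

**Lemma 2.3.** *Fix $x$. Let $R$ be a function of $M$ samples whose mean is $Q'(x)$ under every strictly positive proposal $Q'$ of the form (1). Then $\mathbb E[R\mid\#]=\widehat Q(x)$ under every proposal of the form (1).*

*Proof.* First, $\widehat Q(x)$ itself satisfies the hypothesis. Condition on the first $i-1$ coordinates of all samples. If the first $i-1$ ratios in (2) are nonzero, then $s_i(x)$ has been visited, and the $i$th ratio has conditional mean $q'(e_i(x))$. Apply this for $i=n,\dots,1$.

A sequence of samples has probability $\prod_e q(e)^{\#(e)}$. Given $\#=\nu$, it is therefore uniform over the $b(\nu)$ sequences with these frequencies, whatever the proposal. Let $g(\nu)$ be the average of $R-\widehat Q(x)$ over those sequences.

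Take any positive numbers $\theta(e)$ and define, from the leaves upward,

$$h(s)=\sum_{e\text{ leaving }s}\theta(e)\prod_{s'\text{ directly below }e}h(s').$$

Let $q'(e)$ be the summand for $e$ divided by $h(s)$. The product telescopes, so $Q'(y)$ is proportional to $\prod_i\theta(e_i(y))$. Since $R-\widehat Q(x)$ has mean zero under $Q'$,

$$\sum_\nu g(\nu)\,b(\nu)\prod_e\theta(e)^{\nu(e)}=0.$$

This polynomial vanishes for all positive $\theta$, and hence $g=0$. □

In particular, the lemma applies to the indicator that the first sample equals $x$. Thus $\mathbb E\,\widehat Q(x)=Q(x)$ for every proposal of the form (1).

## 3 Reweighting the Virtual Samples

### 3.1 Reweightings

**Definition 3.1 (Reweighting).** A *reweighting* of $N$ samples is an estimator $T=\sum_{x\in\Omega}a(x)f(x)$ whose random coefficients satisfy three conditions for every $x\in\Omega$:

- $a(x)\ge0$;
- $\mathbb E\,a(x)=1$;
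- $a(x)=0$ unless $x$ is a virtual sample.

The coefficients may depend on the samples, on independent coins, and on all of $Q$ and $f$.

The conventional mean and the AND/OR sample mean are reweightings. So is the estimator that gives each virtual sample the reciprocal of its inclusion probability, in the manner of Horvitz and Thompson [1952].

### 3.2 Estimating from collisions

A *star* has a root with values $v\in\{1,\dots,D\}$ and $L=n-1$ leaves, each having the root as its context. We take the proposal at the root to be uniform and let $f(v,y)=\prod_{j=1}^L f_j(v,y_j)$. Up to a constant factor, $Z$ is the probability of evidence in a belief network with one observed child for each root-leaf pair.

**Definition 3.2 (Collision mean).** Let $k\le N\le D$ and $\pi_k=\Pr(\mathrm{Bin}(N,1/D)\ge k)$. If the root value $v$ is sampled at least $k$ times, let $V_j(v)$ be the set of values of leaf $j$ in the first $k$ of those samples. The *$k$-collision mean* is

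$$T_k=\frac1{\pi_k}\sum_{v:\,\#(v)\ge k}\ \prod_{j=1}^L\ \sum_{y\in V_j(v)}\frac{f_j(v,y)}{1-(1-q_j(y\mid v))^k}.$$

Given $\#(v)\ge k$, the sets $V_j(v)$ are independent, and each denominator is the probability that $y\in V_j(v)$. Hence $T_k$ is a reweighting. Its coefficients do not depend on $f$, and it is evaluated in one pass over the sample tree.

We record two facts for $2\le k\le N\le D$. The first is

$$\pi_k\ge\binom Nk D^{-k}(1-1/D)^{D-1}\ge\frac13\Big(\frac N{kD}\Big)^k.\tag{3}$$

The second is that the events $\{\#(v)\ge k\}$ have nonpositive pairwise covariances. This holds because $\Pr(\#(v')\ge k\mid\#(v)=j)$ is nonincreasing in $j$ for $v'\ne v$.

**Example 3.3.** Let $D\ge3$ and $\rho=D^{-1/L}$. Let the leaves be binary, with $q_j(1\mid v)=\rho$ and $f_j(v,y)=y$. Then $Z=D$, and a single sample has nonzero weight with probability $1/D$. Samples with the same root value, however, can replace each other's zeros.

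**THEOREM 3.4 (Gain from collisions).** *In Example 3.3, $\operatorname{err}(\widehat Z_M)\ge1-2M/D$ for all $M$. In contrast:*

*(a) If $L\ge2\ln^2D$ and $2\le N\le D$, then $\operatorname{Var}(T_2/Z)\le24D/N^2$.*

*(b) If $D\ge(2L)^L$ and $3\le N\le D$, then $\operatorname{Var}(T_3/Z)\le162D^3/(3^LN^3)$.*

*Proof.* Given the root coordinates of all samples, the root value $v$ contributes $\#(v)/M$ to $\widehat Z_M/Z$ in expectation. Let $W$ be the total contribution of the values sampled at least twice. Then $\mathbb EW$ is the probability that the root value of the first sample is repeated, which is at most $M/D$. The other values contribute zero unless some sample has all leaves equal to 1, an event of probability at most $M/D$. Therefore $\mathbb E(1-\widehat Z_M/Z)_+\ge1-2M/D$.

Next put $\gamma=1-(1-\rho)^k$. Let $I_v$ indicate that $\#(v)\ge k$ and $1\in V_j(v)$ for all $j$. These indicators have mean $\pi_k\gamma^L$. Their covariances are $\gamma^{2L}$ times those of the events $\{\#(v)\ge k\}$, and so are nonpositive. Since $T_k/Z=\sum_vI_v/(D\pi_k\gamma^L)$, inequality (3) gives

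$$\operatorname{Var}(T_k/Z)\le\frac1{D\pi_k\gamma^L}\le\frac{3(kD/N)^k}{D\gamma^L}.$$

In case (a), $1-\rho\le(\ln D)/L$, so $\gamma^L\ge1-(\ln^2D)/L\ge1/2$. In case (b), $\rho\le1/(2L)$ and $\gamma\ge3\rho(1-\rho)$, so $D\gamma^L\ge3^L/2$. □

The AND/OR sample mean thus needs at least $D/4$ samples to reach error $1/2$. With $L=\lceil2\ln^2D\rceil$ and $D$ large, $T_2$ reaches any fixed error with $O(\sqrt D)$ samples. With $D=(2L)^L$ and $L$ large, $T_3$ does so with $O(D/3^{n/3})$ samples.

## 4 Limits on Sample Size Reduction

We now show that no model, proposal or pseudo tree permits larger savings, apart from factors polynomial in $n$.

**THEOREM 4.1 (Limit of reweighting).** *Take any model and proposal as in Definition 2.1. Let $N\ge1$ and $0<\varepsilon<1$, and suppose that*

$$M\ \ge\ \frac{4nN}{\varepsilon^3}\,\min\Big\{\frac{nN}{\varepsilon},\ 2\cdot3^{n/3}\Big\}.$$

*Then there is a set $A\subseteq\Omega$ such that:*

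*(i) with probability at least $1-2\varepsilon$, no virtual sample formed from $N$ samples lies in $A$;*

*(ii) $\operatorname{err}(\widehat Z_M)\le P(A)+2\varepsilon$.*

*Consequently, every reweighting $T$ of $N$ samples satisfies*

$$\operatorname{err}(T)\ \ge\ \operatorname{err}(\widehat Z_M)-4\varepsilon.$$

In words, if the AND/OR sample mean fails with $M$ samples, then the entire sample graph of $N$ samples is likely to miss a fixed set of substantial posterior mass.

The proof assigns a capacity to each set of arcs. We show that capacities bound the probability of appearing in a small sample graph. We then show that a large sample graph accurately estimates any part of the posterior that respects these capacities.

### 4.1 What a small sample graph contains

**Definition 4.2 (Pattern and capacity).** A *pattern* is a nonempty subset of the arcs of some $x\in\Omega$. Given $\lambda\ge1$, the capacity of an arc $e$ leaving $s$ and the capacity of a pattern $U$ are

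$$c(e)=\max\{1,\lambda Q(s)\}\,q(e),\qquad c(U)=\prod_{e\in U}c(e).$$

A pattern is *covered* if all its arcs have been sampled. For a measure $\mu$ on $\Omega$, we write $\mu[U]$ for the mass of the assignments that contain $U$.

**Lemma 4.3.** *Draw $N$ samples. Suppose that (a) $\lambda\ge nN^2/\varepsilon$ or (b) $\lambda\ge2\cdot3^{n/3}N$. Then there is an event $H$ with $\Pr(H)\ge1-\varepsilon$ such that every pattern $U$ satisfies*

$$\Pr(H\text{ holds and }U\text{ is covered})\le c(U).$$

*Proof.* (a) Let $H$ be the event that $\#(s)\le\max\{1,\lambda Q(s)\}$ for every OR node $s$. If this fails at $s$, then $\#(s)\ge2$ and $\#(s)(\#(s)-1)>\lambda Q(s)$. The left side has mean at most $N^2Q(s)^2$. By Markov's inequality, failure at $s$ has probability at most $N^2Q(s)/\lambda$. Since $\sum_sQ(s)=n$, we get $\Pr(H)\ge1-\varepsilon$.

Now reveal the variables in order, each in all samples at once. Let $e\in U$ leave a node $s$ of variable $i$. The frequency $\#(s)$ is known before variable $i$ is revealed. If it obeys its bound, then $e$ is sampled with conditional probability at most $\#(s)q(e)\le c(e)$. The arcs of $U$ belong to distinct variables, so these bounds multiply.

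(b) Let $H$ be the sure event. Let $V$ be a pattern whose arc of lowest index leaves $s$. Revealing a single sample in order shows that it contains $V$ with probability at most $Q(s)q(V)\le c(V)/\lambda$.

If $U$ is covered, then it can be partitioned into patterns $V_1,\dots,V_k$ contained in $k$ distinct samples. For a given partition, independence and a union bound over the samples give probability at most $(N/\lambda)^kc(U)$. There are at most $k^n/k!$ partitions into $k$ classes. Every positive integer satisfies $k\le3^{k/3}$, so

$$\Pr(U\text{ is covered})\le c(U)\sum_{k\ge1}\frac1{k!}\Big(\frac{3^{n/3}N}{\lambda}\Big)^k\le c(U)\big(\exp(1/2)-1\big)\le c(U).\qquad\square$$

### 4.2 What a large sample graph estimates

**Lemma 4.4.** *Let $\lambda,K\ge1$, let $A\subseteq\Omega$, and let $\mu$ be the restriction of $P$ to $\Omega\setminus A$. Suppose that $\mu[U]\le B\,c(U)$ for all patterns $U$. If $M\ge4K\lambda$, then*

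$$\operatorname{err}(\widehat Z_M)\le P(A)+\tfrac12\sqrt{B\big(\exp(n/K)-1\big)}+\frac nK.$$

*Proof.* We compare $\widehat Z_M$ with an estimator that splices only at frequently visited nodes.

*Step 1: fragments.* Call an OR node $s$ *heavy* if $\lambda Q(s)\ge1$. The root is heavy. Given $x\in\Omega$, cut $\mathcal T$ above each $i$ for which $s_i(x)$ is heavy. The arcs of $x$ in one component form a *fragment*, and its top OR node is its *head*. Thus $x$ has at most $n$ fragments.

An arc determines the OR nodes directly below it. Hence an assignment has $\varphi$ as a fragment exactly when it contains all arcs of $\varphi$. The head $s$ is the only heavy node of $\varphi$, so $c(\varphi)=\lambda Q(s)q(\varphi)$.

Sampling downward from a heavy node $s$, and stopping at the next heavy nodes, produces the fragment $\varphi$ with probability $q(\varphi)$. Give each heavy node an infinite list of such fragments, with all entries of all lists independent. Generate the $M$ samples one after another, taking the next unused entry whenever a heavy node is reached. Each entry taken is independent of those taken before, so the samples are independent with law $Q$.

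*Step 2: two auxiliary estimators.* For heavy $s$, put

$$m_s=\lceil K\lambda Q(s)\rceil,\qquad r_s=\min\{m_s,\#(s)\}.$$

Let $F(\varphi,r)$ count the occurrences of $\varphi$ among the first $r$ entries in the list of its head. Define

$$R_1(x)=\prod_\varphi\frac{F(\varphi,m_s)}{m_s},\qquad R_2(x)=\prod_\varphi\frac{F(\varphi,r_s)}{r_s},$$

where $\varphi$ ranges over the fragments of $x$ and $s$ is the head of $\varphi$. The two products agree on the event $E_x$ that $\#(s)\ge m_s$ for every heavy node visited by $x$. We claim that

$$\mathbb E[R_2(x)\mid\#]=\widehat Q(x).\tag{4}$$

The quantity $R_2(x)$ is a function of the samples alone, because $F(\varphi,r_s)$ counts the samples containing $\varphi$ among the first $r_s$ that visit $s$. Keep the fragments of $x$ and the numbers $m_s$ fixed, and draw the samples from any positive $Q'$ of the form (1).

Order the fragments by the variable at their head. Let the last fragment $\varphi$ have head $s$ at variable $t$. Condition on the coordinates outside the subtree of $t$ in all samples. This determines all earlier factors of $R_2(x)$, and it determines which samples visit $s$.

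If the earlier factors are nonzero, then $r_s\ge1$: either $t$ is the root, or the arc of $x$ at the parent of $t$ has been sampled. Each sample that visits $s$ contains $\varphi$ with conditional probability $q'(\varphi)$. So the last factor may be replaced by $q'(\varphi)$ without changing the expectation. Repeating the argument shows that $R_2(x)$ has mean $Q'(x)$, and Lemma 2.3 gives (4).

Put $R_0(x)=R_2(x)\mathbf 1_{E_x}$, and let

$$Y_j=\sum_{x\in\Omega}\mu(x)\frac{R_j(x)}{Q(x)}\qquad(j=0,1,2).$$

Then $Y_0\le\min\{Y_1,Y_2\}$, and (4) gives $\mathbb E[Y_2\mid\#]\le\widehat Z_M/Z$. By Jensen's inequality,

$$\operatorname{err}(\widehat Z_M)\le\mathbb E(1-Y_2)_+\le\mathbb E(1-Y_0)_+\le\mathbb E(1-Y_1)_++\mathbb E(Y_1-Y_0).\tag{5}$$

*Step 3: the first term of (5).* The lists are independent, so $\mathbb ER_1(x)=Q(x)$ and $\mathbb EY_1=\mu(\Omega)=1-P(A)$. For fragments $\varphi,\varphi'$ with the same head $s$, the multinomial moments give

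$$\frac{\mathbb E[F(\varphi,m_s)F(\varphi',m_s)]}{m_s^2\,q(\varphi)q(\varphi')}=1-\frac1{m_s}+\frac{\mathbf 1\{\varphi=\varphi'\}}{m_sq(\varphi)}\le1+\frac{\mathbf 1\{\varphi=\varphi'\}}{Kc(\varphi)}.$$

Therefore

$$\mathbb EY_1^2\le\sum_{x,x'}\mu(x)\mu(x')\prod_{\varphi\text{ common to }x,x'}\Big(1+\frac1{Kc(\varphi)}\Big).$$

Expand the product and sum over $x'$. Let $J$ range over the nonempty sets of fragments of $x$, and let $U_J$ be the union of the fragments in $J$. We obtain

$$\operatorname{Var}Y_1\le\sum_x\mu(x)\sum_J\frac{\mu[U_J]}{K^{|J|}c(U_J)}\le B\big((1+1/K)^n-1\big)\le B\big(\exp(n/K)-1\big).$$

The first term of (5) is at most $P(A)+\frac12\sqrt{\operatorname{Var}Y_1}$.

*Step 4: the second term of (5).* Let $X^1$ be the first sample. The event $E_x$ is determined by $\#$. By (4) and Lemma 2.3,

$$\mathbb ER_0(x)=\mathbb E\big[\widehat Q(x)\mathbf 1_{E_x}\big]=Q(x)\Pr(E_x\mid X^1=x).$$

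Given $X^1=x$, a heavy node $s$ visited by $x$ has frequency $1+\mathrm{Bin}(M-1,Q(s))$. This stochastically dominates $\mathrm{Bin}(M,Q(s))$, whose mean is at least $4K\lambda Q(s)\ge\max\{2m_s,4K\}$. By Chebyshev's inequality, $\#(s)<m_s$ has conditional probability at most $4/(MQ(s))\le1/K$.

Hence $\mathbb ER_0(x)\ge(1-n/K)Q(x)$, and $\mathbb E(Y_1-Y_0)\le n/K$. Substituting both bounds into (5) proves the lemma. □

### 4.3 Proof of Theorem 4.1

Take $\lambda=N\min\{nN/\varepsilon,\,2\cdot3^{n/3}\}$. Start with $A=\emptyset$, and let $\mu$ always denote the restriction of $P$ to $\Omega\setminus A$. While some pattern $U$ has $\mu[U]>c(U)/\varepsilon$, select it and add to $A$ all assignments that contain it.

No pattern is selected twice, so the process stops. The total mass removed is at most 1, so the capacities of the selected patterns sum to at most $\varepsilon$.

If a virtual sample lies in $A$, then a selected pattern is covered. By Lemma 4.3, this has probability at most $2\varepsilon$, which proves (i).

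When the process stops, Lemma 4.4 applies with $B=1/\varepsilon$ and $K=n/\varepsilon^3$. Since $\exp(\varepsilon^3)-1\le2\varepsilon^3$, it gives

$$\operatorname{err}(\widehat Z_M)\le P(A)+\varepsilon/\sqrt2+\varepsilon^3\le P(A)+2\varepsilon,$$

which proves (ii).

Finally, let $T$ be a reweighting of $N$ samples, and put $W=\sum_{x\notin A}a(x)P(x)$. Then $W\ge0$ and $\mathbb EW=1-P(A)$. By (i), $T/Z=W$ outside an event of probability at most $2\varepsilon$. Since $0\le(1-W)_+\le1$,

$$\operatorname{err}(T)\ge\mathbb E(1-W)_+-2\varepsilon\ge P(A)-2\varepsilon.$$

Combining this with (ii) completes the proof. □

## 5 Estimation by Arbitrary Rules

Theorem 3.4 suggests looking for a single estimator that exploits collisions whenever they help, and so comes close to the best reweighting on every model. We show that this is impossible for estimators that learn the model from the sample graph.

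A *sample-graph estimator* is any randomized function of the samples and of the values $f_i(x_{C_i})$ on the sampled arcs. It may know $Q$ and the family from which the model is taken. It need not be unbiased, linear or efficiently computable.

**THEOREM 5.1 (The exponent 2 is optimal).** *Fix $0<\delta<1$. For infinitely many $D$ there is a family of stars with $D$ root values, $n\le D^\delta$ variables, the uniform proposal, and all table entries in $\{1,2\}$, such that:*

*(a) For $2\le N\le D$, each model in the family has a reweighting $T$ of $N$ samples with $\operatorname{Var}(T/Z)\le12D/N^2$.*

*(b) Every sample-graph estimator with at most $D^{1-\delta}$ samples falls outside $[Z/2,2Z]$ with probability at least $1/2-o(1)$ on some model in the family, as $D\to\infty$.*

*Proof.* Fix an integer $k>1/\delta$, and put $r=4k+4$ and $d=kr$. All constants below depend only on $k$. For a large integer $m$, let $D=m^k$ and $L=m2^{d-1}$, so that $n=L+1\le D^\delta$.

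Each leaf has $d$ values. A table $f_j(v,\cdot)$ has *type* $t$ if $t$ of its entries are 2 and the rest are 1. For $b\in\{0,1\}$, a model belongs to *class* $b$ if, for every $v$ and every $t\equiv b\pmod2$ with $0\le t\le d$, exactly $m\binom dt$ of the $L$ tables at $v$ have type $t$. The family is the union of the two classes.

In class $b$ the posterior of the root is uniform, and $Z$ equals

$$Z_b=D\prod_{t\equiv b}(d+t)^{m\binom dt}.$$

Thus $\ln(Z_0/Z_1)=m\Delta$, where $\Delta=\sum_{t=0}^d(-1)^t\binom dt\ln(d+t)$. Up to sign, $\Delta$ is a $d$th finite difference of the logarithm. By the mean value theorem it equals, up to sign, a value of the $d$th derivative, so $\Delta\ne0$. For large $m$, the two intervals $[Z_b/2,2Z_b]$ are disjoint.

*Part (a).* For each $v$ sampled at least twice, splice its first two samples as follows. At a leaf of type $t$, keep the first sample's value if its entry is 2. Otherwise switch to the second sample's value with probability $d/(d+t)$, independently at each leaf. A given value with entry 2, or with entry 1, is then chosen with respective probability

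$$\frac1d\Big(1+\frac{d-t}{d+t}\Big)=\frac2{d+t},\qquad\frac1d\Big(\frac t{d+t}+\frac{d-t}{d+t}\Big)=\frac1{d+t}.$$

So the spliced vector $y$ has law $P(\cdot\mid v)$. Give each resulting assignment $(v,y)$ the coefficient $1/(\pi_2P(y\mid v))$, and give all other assignments zero. This is a reweighting, and

$$T/Z=\frac1{D\pi_2}\sum_v\mathbf 1\{\#(v)\ge2\}.$$

By (3) and the nonpositive covariances, its variance is at most $1/(D\pi_2)\le12D/N^2$.

*Part (b).* Draw a model from class $b$ as follows. Independently for each $v$, put the types in uniformly random order. Then place the 2s uniformly and independently within each table. It suffices to show that the estimator's observations under the two classes are at total variation distance $o(1)$. Its two success probabilities then sum to at most $1+o(1)$, and (b) follows by averaging.

The samples are independent of the model. With $M\le D^{1-\delta}$ samples, some root value occurs more than $k$ times with probability at most $M^{k+1}/D^k=o(1)$. Fix samples for which this does not happen. Reveal further entries, at positions that depend only on the samples, until exactly $k$ entries of every table are known.

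The observations at different root values are independent. At one root value they form $L$ words in $\{1,2\}^k$. Let $G=(G_1,\dots,G_k)$, where $G_\ell$ counts the words with exactly $\ell$ entries equal to 2. The law of the words is invariant under permuting the words and under permuting the letters within any word. Given $G$, it is therefore the same uniform law in both classes. It remains to compare the two laws of $G$.

A table of type $t$ shows exactly $\ell$ entries equal to 2 with probability

$$p_\ell(t)=\binom t\ell\binom{d-t}{k-\ell}\Big/\binom dk,$$

which is a polynomial in $t$ of degree at most $k$. For $u\in[-\pi,\pi]^k$, the characteristic function of $G$ in class $b$ is $g_b(u)^m$, where

$$g_b(u)=\prod_{t\equiv b}\psi_t(u)^{\binom dt},\qquad\psi_t(u)=p_0(t)+\sum_{\ell=1}^kp_\ell(t)\exp(\mathrm iu_\ell).$$

Near $u=0$, expand $\log\psi_t$ in powers of $\psi_t-1=O(|u|)$. Each power below the $r$th is a polynomial in $t$ of degree less than $d$, so the alternating sum $\sum_t(-1)^t\binom dt$ annihilates it. Hence

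$$\sum_{t=0}^d(-1)^t\binom dt\log\psi_t(u)=O(|u|^r).$$

It follows that $|g_0(u)-g_1(u)|\le C|u|^r$ near 0. Since $|g_b|\le1$, this holds on the whole cube after enlarging $C$.

For $t\in\{k,k+1\}$, all the $p_\ell(t)$ are positive, and

$$|\psi_t(u)|^2\le1-2p_0(t)\sum_{\ell=1}^kp_\ell(t)(1-\cos u_\ell).$$

Each class contains one of these two types. So for some $\kappa>0$ we have $|g_b(u)|\le\exp(-\kappa|u|^2)$ on the cube, for both $b$. Therefore, uniformly in $u$,

$$|g_0(u)^m-g_1(u)^m|\le Cm|u|^r\exp\big(-\kappa(m-1)|u|^2\big)=O(m^{1-r/2}).$$

By Fourier inversion, the two probabilities of each value of $G$ differ by $O(m^{1-r/2})$. There are at most $(L+1)^k=O(m^k)$ such values, and there are $D=m^k$ root values. The total variation distance between the complete observations is thus $O(m^{2k+1-r/2})=O(1/m)$. □

**Corollary 5.2.** *Fix $0<\varepsilon<1/40$, $C>0$, $\alpha\ge0$ and $0\le\beta<2$. No sample-graph estimator with at most $Cn^\alpha N^\beta$ samples has, for all $N$ and all models, error within $4\varepsilon$ of that of every reweighting of $N$ samples.*

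*Proof.* Choose $\delta$ with $\alpha\delta+\beta/2<1-\delta$. By Theorem 5.1(a), some $N=O(\sqrt D)$ gives reweightings of error at most $\varepsilon$ throughout the family. For large $D$, the estimator would then have error at most $5\varepsilon<1/8$ with at most $D^{1-\delta}$ samples. By Theorem 5.1(b), its error is at least $1/8-o(1)$ on some model. □

## 6 Related Work and Summary

The closest work is that of Gogate and Dechter [2008, 2012], who order the variances of the conventional, tree and graph means and explain the improvement through virtual samples. Kuntz, Crucinio and Johansen [2022] study the related product-form estimators, including their minimum variance among estimators that are unbiased for all product distributions. Lemma 2.3 is a statement of that classical kind. Such statements do not constrain coefficients designed for one known proposal, and the collision means use exactly this freedom. Theorem 4.1 covers those coefficients too.

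Chatterjee and Diaconis [2018] determine the sample size of conventional importance sampling when the log weight is concentrated under the target. Block and Shetty [2026] give matching bounds for estimating a partition function from samples and their total weights. Neither setting allows samples to be spliced. Marginalized importance sampling [Xie, Ma and Wang, 2019] uses frequency weights on a chain, and its analysis also passes through an auxiliary estimator to handle low counts.

Several of our tools are borrowed. The second moment in Lemma 4.4, and the removal of overloaded patterns in Section 4.3, follow the theory of spread measures [Alweiss et al., 2021; Frankston et al., 2021; Mossel et al., 2022]. There the elements of the random set are chosen independently or uniformly, whereas sampled arcs are strongly dependent. Attaching lists of independent moves to states is a standard device for Markov chains. Collisions are an established tool for estimating sums under proportional sampling [Beretta and Tětek, 2022]. Theorem 5.1 uses moment matching, as in Wu and Yang [2016], and a Fourier comparison of Poisson multinomial distributions, as in Diakonikolas, Kane and Stewart [2016]. Its observations are permutation mixtures in the sense of Han and Niles-Weed [2024].

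Our bounds concern independent samples from a fixed proposal on a fixed AND/OR graph. They do not limit methods that change the graph, sample dependently [Broka et al., 2018], or read unsampled table entries, as cutset methods do [Gogate and Dechter, 2010]. We have not optimized the polynomial factors in $n$ and $1/\varepsilon$. The two terms of Theorem 4.1 are shown to be tight on separate families, and the exact gain where they cross remains open.

In summary, up to factors polynomial in $n$, reweighting the virtual samples saves at most a square root and at most a factor $3^{n/3}$ over the AND/OR sample mean. Collisions of two and of three samples attain these limits. Among estimators that read only the sample graph, the AND/OR sample mean already has the best exponent that can be guaranteed on all models.
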